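# Nonparametric Gaussian-Process Simulators Make Shielded Colliders Identifiable in Supervised Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Causal Learning (SCL) trains a predictor of causal structure on simulated data. When the mechanisms are unrestricted, the accepted learning target is the Markov equivalence class, given by the skeleton and the unshielded colliders. We determine what is identifiable when the variables take values in $[0,1]$ and the simulator draws each conditional density independently from a logistic Gaussian-process prior. The means and kernels may depend on the graph. We require only that the priors have full support and that finitely many slices never determine a mechanism with two or more parents. We prove that two DAGs are almost surely distinguishable under every such simulator if and only if they differ in their skeleton or in a collider, *shielded or not*. On a complete graph, at most two of the $d!$ orderings therefore survive. For binary networks whose tables vary with an observed continuous covariate, we prove that the whole DAG is identified under arbitrary independent priors with continuous paths and finite-dimensional densities. All guarantees are asymptotic in the sample size and hold almost surely under the simulator.

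## 1 Introduction

Causal discovery asks which directed acyclic graph (DAG) produced an observational sample. Supervised Causal Learning (SCL) answers by simulation: it draws graphs, mechanisms and data, and trains a network to map the data back to the structure (Lorch et al., 2022; Ke et al., 2023).

Zhang et al. (2025) showed that the choice of label matters. If several DAGs stay plausible at every sample size, a "Node-Edge" network, which samples directed edges independently, can keep producing impossible graphs. Their method SiCL therefore predicts the skeleton and the v-structures, which describe the Markov equivalence class (MEC). They adopt this target for unrestricted mechanisms and ask which structures should be learned in other settings.

For two reasons, this question is open even when the mechanisms are unrestricted.

First, a trained network approximates the posterior of its simulator. It is limited by whether the simulator produces the same distributions from two DAGs *with positive probability*. Markov equivalence says only that both DAGs can represent those distributions.

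Second, simulators usually draw the mechanisms of different variables independently. Independence in one factorization need not be compatible with independence in another.

As a simple example, let $W$ be a parent of $X$ and $Y$, and compare $X\to Y$ with $Y\to X$. For binary variables, suitable Dirichlet priors make the two DAGs exactly indistinguishable. For continuous variables, one might expect carefully tuned Gaussian-process (GP) priors to retain some of this ambiguity. Without $W$, they can retain almost all of it. With $W$, we show that they retain none.

Our main result, Theorem 3.1, is a counterpart of the Verma–Pearl theorem for GP simulators that satisfy the two conditions in the abstract. The structure identified by all of them is exactly the skeleton together with *all* colliders. This holds although every positive continuous conditional density is in the support of the prior. The corresponding label is the v-tensor of Zhang et al. with its nonadjacency mask removed, and the Node-Edge bias is confined to trees attached to the sources of the DAG. Theorem 3.2 removes Gaussianity for binary variables with a continuous covariate.

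## 2 Background and Related Work

A DAG $G$ on $d$ vertices and a *mechanism* $p_j(x_j\mid x_{\mathrm{pa}(j)})$ for each vertex define the joint density $\prod_j p_j$. The *skeleton* is the underlying undirected graph. A *collider* is a pair of distinct edges $i\to k\leftarrow j$. It is *shielded* if $i$ and $j$ are adjacent, and is a *v-structure* otherwise. Two DAGs imply the same conditional independences exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

A *simulator* draws $G$ from a prior, then draws mechanisms, then draws $n$ i.i.d. observations. Let $\nu_G$ be the law of the random joint density given $G$. We say that the simulator *separates* $G$ and $H$ if $\nu_G$ and $\nu_H$ are mutually singular. This is the condition under which infinite data distinguish the two graphs with zero error probability.

**Remark.** Separation is compatible with classical nonidentifiability, because two laws can have the same topological support and still be carried by disjoint sets. It does not occur within an MEC for discrete networks whose parameter priors have positive densities. Equivalent DAGs are connected by covered edge reversals (Chickering, 1995), and each reversal is a diffeomorphism of the parameters.

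### 2.1 Related Work

Functional causal models orient edges by restricting the mechanisms, for example to linear non-Gaussian or additive-noise form (Shimizu et al., 2006; Peters et al., 2014). We impose no such form.

Bayesian scores are often designed to treat equivalent DAGs identically (Heckerman et al., 1995). Geiger and Heckerman (1997, 2002) showed that, under parameter independence and regularity conditions, this forces Dirichlet or normal-Wishart priors. Their results concern equality of finite-dimensional laws. Ours concern infinite-dimensional priors and exclude any overlap. Lungu et al. (2026) study Bayesian orientation in the linear Gaussian case.

The idea that independent mechanisms can reveal causal direction is developed by Janzing and Schölkopf (2010) and Janzing et al. (2012). The closest work to ours is by Dhir et al. (2024), building on Stegle et al. (2010). They show that flexible independent priors can favour one of two equivalent graphs, relate the error probability to the overlap of the two models, and estimate it numerically. We determine when the overlap is zero for an entire class of priors. Huang et al. (2020) use independently changing mechanisms, and Guo et al. (2023) prove identifiability from exchangeable environments. Theorem 3.2 instead uses one continuous path of mechanisms, with no repeated draws or ergodicity.

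In SCL, Dhir et al. (2025) and Zinage et al. (2026) train networks to approximate the graph posterior. Reisach et al. (2021) show that common simulators leak the causal order, and Montagna et al. (2024) study how the training prior limits a causal transformer. Our results identify a leak that no choice of kernel within our class can remove.

## 3 Limitations of the MEC as a Learning Target

We use logistic GP priors, a standard nonparametric model for conditional densities (Tokdar et al., 2010). Recall that the Cameron–Martin (CM) space of a GP is the reproducing kernel Hilbert space of its covariance.

**Definition 3.1 (Nonparametric GP simulator).** All variables take values in $[0,1]$. Given $G$, a vertex $j$ with $k$ parents receives the mechanism

$$p_j(y\mid z)=\frac{e^{f_j(z,y)}}{\int_0^1 e^{f_j(z,y')}\,dy'},$$

where the $f_j$ are independent Gaussian random elements of $C([0,1]^{k+1})$. Their laws may depend on $j$ and $G$, subject to two conditions.

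- **(N1)** Each $f_j$ has full support.
- **(N2)** Suppose $k\ge2$. For each parent $i$ and each finite $S\subset[0,1]$, the CM space contains a function that vanishes whenever $z_i\in S$ and is not a function of $z$ alone.

Condition (N2) says that a mechanism remains uncertain after finitely many slices are revealed. Both conditions hold for Matérn kernels, whose CM spaces contain the polynomials. They hold for squared-exponential kernels, whose CM spaces contain all polynomials times a fixed Gaussian function. They are preserved by adding any independent continuous GP.

**Theorem 3.1.**

**(a)** If $G$ and $H$ differ in their skeleton or in their set of colliders, every nonparametric GP simulator separates them.

**(b)** For every $\eta>0$ there is a nonparametric GP simulator, with priors depending only on the number of parents, that has the following property. Whenever $G$ and $H$ have the same skeleton and colliders, $\nu_G$ and $\nu_H$ are mutually absolutely continuous and at total variation distance at most $\eta d$.

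The proofs are in Appendices A1 and A2. Singularity is inherited by countable mixtures and by absolutely continuous changes of measure, so (a) extends to those priors too.

The idea behind (a) can be seen in the example of Section 1. Reveal $p(x,y\mid w)$ one value of $w$ at a time. If the two laws overlap, their predictions of the next slice eventually agree. Its small remaining uncertainty must then split independently in both causal directions. This requires the uncertainty about the effect's mechanism to be tuned to the distribution of the cause, which an independently drawn mechanism cannot know.

For binary variables, this argument needs no Gaussianity.

**Theorem 3.2.** Let $Z$ be an observed uniform variable on $[0,1]$. Given $Z=z$, let $d$ binary variables follow a Bayesian network with DAG $G$ and conditional probability tables $\theta_j(z)$. For each $G$, suppose that the random functions $\theta_j$

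- are independent,
- have continuous paths with entries in $(0,1)$, and
- have free entries whose values at any finitely many distinct points have a joint Lebesgue density.

Then the simulator separates every two distinct DAGs.

The proof is in Appendix A3. The conclusion agrees with Theorem 3.1, since every edge forms a shielded collider with an edge from $Z$.

## 4 The Collider Target

### 4.1 Learning Targets

The v-tensor of Zhang et al. has entries $G_{ik}G_{jk}(1-G_{ij})(1-G_{ji})$. Theorem 3.1 suggests the *collider tensor*

$$\mathcal C_{kij}=G_{ik}G_{jk},\qquad i\ne j.$$

It can be stored in $d^2$ entries, since it carries the same information as the adjacency matrix restricted to columns with at least two nonzero entries.

### 4.2 Post-Processing

Let $R(G)$ consist of the vertices such that neither they nor any of their ancestors have two or more parents. The subgraph on $R(G)$ is a disjoint union of directed trees, one for each source. We call these the *root trees*.

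**Proposition 4.1.** The DAGs with the same skeleton and colliders as $G$ are exactly those obtained by choosing a root in each root tree and directing that tree away from it.

For a complete DAG with $d\ge2$, the only root tree consists of the first two vertices. Its MEC has $d!$ members, while its collider class has two.

A predictor is *Bayes-optimal* if it minimizes the expected entrywise cross-entropy among all measurable functions of the data. Its outputs are the posterior probabilities of the entries.

**Corollary 4.2.** Consider a nonparametric GP simulator with any graph prior. Almost surely, as $n\to\infty$:

1. The Bayes-optimal predictions of the skeleton and collider tensor converge to the truth.
2. The Bayes-optimal Node-Edge prediction converges to $G_{ij}$ for every pair that is not an edge of a root tree.

Under the simulator of Theorem 3.1(b), every re-rooting with positive prior probability keeps positive limiting posterior probability.

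Both proofs are in Appendix A2. The three-node chains and the stars that Zhang et al. use to exhibit bias are root trees. By Theorem 3.1(b), those examples remain valid up to an arbitrarily small error under suitable GP priors. Outside root trees the limiting Node-Edge prediction is exact, and an MEC label can discard recoverable orientations.

## 5 Conclusion

We showed that the skeleton and the colliders, shielded or not, form exactly the structure that every nonparametric GP simulator identifies.

The guarantee has limits. It gives no convergence rate, and the rule that recovers the structure may depend on the simulator. It therefore does not certify a network on data from another source. We also do not cover continuous mixtures over kernel hyperparameters. The main open question is whether Gaussianity can be removed for continuous variables, as Theorem 3.2 does for binary ones.

## A1 Theoretical Guarantee

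This appendix proves Theorem 3.1(a). Section A1.2 treats DAGs that are not Markov equivalent. Sections A1.3–A1.5 treat equivalent DAGs with different colliders.

### A1.1 Definitions and Assumptions

We use the following facts about a Gaussian element $\xi$ of a separable Banach space (Bogachev, 1998, Chapters 2, 3 and 5).

- Its support is its mean plus the closure of its CM space. A continuous linear image of $\xi$ has as its CM space the image of the CM space.
- A shift by a CM element $h$ gives an equivalent law, at Kullback–Leibler divergence $\|h\|_{\rm CM}^2/2$. For $h\neq0$, the conditional laws on lines parallel to $h$ are nondegenerate Gaussians.
- Given a continuous linear image $\pi(\xi)$, the element $\xi$ is Gaussian with a deterministic covariance. Its conditional CM space is the part of the original one in $\ker\pi$. Conditional means of continuous linear functionals are almost sure limits of continuous affine functions of $\pi(\xi)$.
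- $\mathbb E e^{t\|\xi\|}<\infty$ for every $t$ (Fernique).
- If $\Gamma$ is the covariance form and $\Psi$ is $C^1$ with bounded derivative, then $\operatorname{Cov}(\Psi(\xi),\lambda(\xi))=\Gamma(\mathbb E\,D\Psi(\xi),\lambda)$ for each continuous linear functional $\lambda$ (Stein's identity).

All marginal and conditional densities are real-analytic functions of the fields $f_j$. Indeed, they are built from exponentials, products, integrals and quotients by positive functions.

**Lemma A1.** If $\xi$ has full support and $\Psi$ is real-analytic and not identically zero, then $\Psi(\xi)\ne0$ almost surely.

*Proof.* On each line parallel to a CM element $h$, either $\Psi$ vanishes identically or its zeros are isolated. So almost every zero of $\Psi$ is also a zero of $\partial_h\Psi$. Iterate over a countable dense set of CM directions. If the zero set had positive measure, all derivatives of $\Psi$ would vanish at some point, forcing $\Psi\equiv0$. ∎

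### A1.2 Skeleton Learning

**Lemma A2.** The density drawn from $\nu_G$ is almost surely faithful to $G$. Consequently, DAGs that are not Markov equivalent are separated.

*Proof.* Suppose $i$ and $j$ are d-connected given $S$. Lebesgue-almost all binary tables are faithful (Meek, 1995). Hence some positive binary network on $G$ has a configuration at which

$$p(x_i,x_j,x_S)\,p(x_S)-p(x_i,x_S)\,p(x_j,x_S)\ne0.$$

Transfer this network to $[0,1]$ through the step function $1\{x>1/2\}$. Interpolate its log-tables multilinearly and replace the step by a steep continuous ramp. By dominated convergence, the inequality persists at the corresponding point with coordinates in $\{1/4,3/4\}$. Lemma A1 now shows that it holds at that point almost surely. There are finitely many triples $(i,j,S)$. ∎

### A1.3 Reduction to One Reversed Edge

**Lemma A3.** Let $G\neq H$ be Markov equivalent. Some edge is $X\to Y$ in $G$ and $Y\to X$ in $H$, with

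$$\mathrm{pa}_G(Y)\setminus\{X\}=\mathrm{pa}_H(X)\setminus\{Y\}=:W.$$

If the colliders of $G$ and $H$ differ, $W$ can be chosen nonempty.

*Proof.* Consider the heads, in either graph, of edges that are reversed in the other graph. Choose one with the largest in-degree $k$. By symmetry, assume it is $Y$ in $G$. If the colliders differ, then $k\ge2$.

Let $X$ be the last vertex of $\mathrm{pa}_G(Y)\cup\{Y\}$ in a topological order of $H$. Since $Y$ has an $H$-child in this set, $X\ne Y$, and so $Y\to X$ in $H$. Every other $G$-parent of $Y$ is adjacent to $X$, because otherwise $G$ would have a v-structure that $H$ lacks. These $k-1$ vertices and $Y$ are therefore $H$-parents of $X$. By the maximality of $k$, there are no others. ∎

Fix such $X,Y,W$. Let $\mathcal E=C[0,1]/\{\text{constants}\}$ with the quotient supremum norm. Its dual $\mathcal E^*$ consists of the signed measures of total mass zero. Write

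$$\log p(x,y\mid w)=a_w(x)+b_w(y)+c_w(x,y)+\text{const}(w),$$

where $a_w,b_w\in\mathcal E$ and $c_w(0,\cdot)=c_w(\cdot,0)=0$. Let $u_w$ and $v_w$ be the classes of $\log p(x\mid w)$ and $\log p(y\mid w)$ in $\mathcal E$. For each $w$,

$$u=a+\Phi(b,c),\qquad v=b+\Phi'(a,c),\tag{1}$$

where

$$\Phi(b,c)=\log\!\int e^{b(y)+c(\cdot,y)}dy,\qquad \Phi'(a,c)=\log\!\int e^{a(x)+c(x,\cdot)}dx.$$

The derivatives $K(b,c)=D_b\Phi$ and $K'(a,c)=D_a\Phi'$ are the conditional expectation operators with kernels $p(y\mid w,x)$ and $p(x\mid w,y)$. On $\mathcal E$ they are compact, have norm at most one, and depend continuously on their arguments.

Let $P$ and $Q$ be the laws of the continuous path $\omega=(a_w,b_w,c_w)_w$ under $\nu_G$ and $\nu_H$. It suffices to prove $P\perp Q$. We know that:

- Under $P$, the path $(b,c)$ is a linear image of $f_Y$. It is independent of $u$, which depends only on the mechanisms of proper ancestors of $Y$.
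- Under $Q$, the path $(a,c)$ is a linear image of $f_X$, and it is independent of $v$.

Fix a dense sequence of distinct points $w_1,w_2,\dots$. Let $\mathcal F_m$ be generated by $(a,b,c)$ at $w_1,\dots,w_{m-1}$. Let $\mathcal F_m^+$ be generated by $\mathcal F_m$ and $c_{w_m}$. These $\sigma$-fields increase to the Borel $\sigma$-field.

Let $P_m$ and $Q_m$ be the conditional laws of $(a_{w_m},b_{w_m})$ given $\mathcal F_m^+$. By (1), revealing $(a,b,c)$ at a point is the same as revealing $(u,b,c)$ or $(v,a,c)$ there. So *this conditioning preserves both independence statements*. We fix versions with the following properties at every outcome.

- Under $P_m$, the variables $u_{w_m}$ and $b_{w_m}$ are independent. The law of the first depends only on the path $u$. The law of the second depends only on the path $(b,c)$, and is Gaussian with a deterministic covariance $\Gamma_m$.
- Under $Q_m$, the variables $v_{w_m}$ and $a_{w_m}$ are independent, and the second is Gaussian with a deterministic covariance $\Gamma'_m$.

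The next lemma uses the merging argument of Blackwell and Dubins (1962). It does not use Gaussianity.

**Lemma A4.** Suppose $P$ and $Q$ are not singular, and let $\mathcal M$ be an infinite set of indices. There are a point $w_*$, a subsequence of $\mathcal M$, and a set $\Omega_0$ with $P(\Omega_0)>0$ such that, along the subsequence and for every $\omega\in\Omega_0$:

1. $w_m\to w_*$ and $\mathrm{TV}(P_m,Q_m)\to0$;
2. $P_m$ and $Q_m$ converge weakly to the point mass at $(a_{w_*},b_{w_*})(\omega)$.

Moreover, let $u^1,u^2,\psi^1,\psi^2$ be independent copies of the paths $u$ and $\psi=(b,c)$ under $P$. With positive probability, all four outcomes $(u^i,\psi^j)$ lie in $\Omega_0$.

*Proof.* By compactness, assume $w_m\to w_*$ along $\mathcal M$. Put $\bar P=(P+Q)/2$ and $\rho=dP/d\bar P$. The $P$-expected total variation distance between $P(\cdot\mid\mathcal F_m^+)$ and $\bar P(\cdot\mid\mathcal F_m^+)$ equals

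$$\tfrac12\,\mathbb E_{\bar P}\big|\rho-\mathbb E_{\bar P}[\rho\mid\mathcal F_m^+]\big|,$$

which tends to zero by martingale convergence. The same holds for $Q$. Thus $\mathrm{TV}(P_m,Q_m)\to0$ in $L^1(P\wedge Q)$, where $P\wedge Q$ is the nonzero common part of the two measures.

By density, we can choose $j(m)<m$ with $w_{j(m)}\to w_*$. By path continuity, $(a,b)_{w_m}-(a,b)_{w_{j(m)}}\to0$ in $P$-probability, and the subtracted term is $\mathcal F_m^+$-measurable. This gives the convergence of $P_m$ in item 2, in $P$-probability.

Pass to a subsequence along which both convergences hold $(P\wedge Q)$-almost everywhere, and let $\Omega_0$ be the set where they hold. The convergence of $Q_m$ follows from item 1. Two applications of Cauchy–Schwarz bound the final probability below by $P(\Omega_0)^4$. ∎

### A1.4 Three Auxiliary Lemmas

From now on $W\neq\emptyset$. We first show that overlap requires uncertainty in every direction.

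**Lemma A5.** If $P$ and $Q$ are not singular, then $\Gamma_m$ and $\Gamma'_m$ are both positive definite on $\mathcal E^*$ for infinitely many $m$.

*Proof.* Let $\mathcal H_m$ be the CM space of $(b,c)_{w_m}$ given $\mathcal F_m$, under $P$. Represent its elements as functions $h(x,y)=\dot b(y)+\dot c(x,y)$ with $h(x,0)=0$.

By (N2), for each $m_0$ some nonzero CM path of $(b,c)$ vanishes at $w_1,\dots,w_{m_0}$. At the first index $m$ where it does not vanish, $\mathcal H_m\ne0$. So there are infinitely many such indices. Fix one.

*Claim.* Suppose $\Gamma'_m(\ell,\ell)=0$, and some $h\in\mathcal H_m$ satisfies $h(x,\cdot)\not\equiv0$ for some $x\in\operatorname{supp}\ell$. Then $P\perp Q$.

Under $Q$, the variable $\ell(a_{w_m})$ equals its conditional mean. It is therefore almost surely the limit of continuous affine functions of $c_{w_m}$ and the earlier values of $(a,c)$. Let $\mathcal A$ be the event on which this convergence holds, so $Q(\mathcal A)=1$.

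Under $P$, condition on $\mathcal F_m$, on $u_{w_m}$, and on the line parallel to $h$ that contains $(b,c)_{w_m}$. Parametrize the line by $t$. The approximating functions are affine in $t$. Hence, on the set of $t$ where $\mathcal A$ holds, the analytic function $\ell(a_{w_m})=\ell(u_{w_m})-\ell\Phi((b,c)_{w_m})$ agrees with an affine function. If this set has positive measure, the second derivative vanishes on the whole line. Thus $P(\mathcal A)\le P(\Psi=0)$, where

$$\Psi=\int\ell(dx)\,\operatorname{Var}\big(h(x,Y)\mid W=w_m,X=x\big).$$

The function $\Psi$ is analytic in $f_Y$. Suppose it were identically zero. Take the mechanism $p(y\mid x)=(1-sg(x))q(y)+sg(x)$, where $g:[0,1]\to[0,1]$ is continuous, $0<s<1$, and $q$ is a positive continuous density. Let $q$ concentrate at $0$, and extract the term linear in $s$. This gives

$$\int\ell(dx)\,g(x)\int h(x,y)^2\,dy=0\quad\text{for every such }g.$$

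So $h(x,\cdot)\equiv0$ on $\operatorname{supp}\ell$, a contradiction. Lemma A1 yields $P(\mathcal A)=0$, proving the claim.

If $\Gamma'_m=0$, the claim applies to any nonzero $h\in\mathcal H_m$ and a suitable $\ell=\delta_x-\delta_{x'}$. Hence $\Gamma'_m\ne0$. If $\Gamma_m\ne0$, then $\mathcal H_m$ contains a nonzero function of $y$ alone, and the claim forces $\Gamma'_m$ to be positive definite. Symmetrically, $\Gamma'_m\ne0$ forces $\Gamma_m$ to be positive definite. These three statements prove the lemma. ∎

Closeness in total variation does not control moments, so we truncate. For $M>0$, fix a bounded $C^1$ function $\chi_M$ with $\chi_M(t)=t$ on $[-M,M]$ and $0\le\chi_M'\le1$.

**Lemma A6.** For every $\varepsilon>0$ there are $M,\delta>0$ with the following property. Let $\mu,\mu'$ be probability measures on one space with $\mathrm{TV}(\mu,\mu')\le\delta$, and let $S=U-F$ and $T$ be random variables on it. Suppose that:

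- under $\mu$, the variable $T$ is standard normal, $U$ is independent of $(F,T)$, and $F$ has median zero;
- under $\mu'$, the variable $S$ is standard normal.

Then

$$\mu(|F|>M)\le\varepsilon,\qquad \Big|\mathbb E_\mu[\chi_M(F)T]+\int ST\,d(\mu\wedge\mu')\Big|\le\varepsilon.$$

*Proof.* Use tildes for independent copies under $\mu$. Since $U-\tilde U$ is symmetric and independent of $F-\tilde F$, symmetrization gives

$$\mu(|F|>t)\le2\Pr(|F-\tilde F|>t)\le4\Pr(|S-\tilde S|>t)\le8e^{-t^2/4}+8\delta.$$

Choose $M$ so that $8e^{-M^2/4}\le\varepsilon/2$, and so that every variable with tail at most $8e^{-t^2/4}$ satisfies $\mathbb E[F^2;|F|>M]\le\varepsilon^2/4$. The first conclusion holds for small $\delta$.

Suppose the second fails along a sequence with $\delta\to0$. The triples $(U,F,T)$ are tight, so pass to a weak limit. In the limit, $S$ and $T$ are standard normal, $F$ has tail at most $8e^{-t^2/4}$, and $U$ is independent of $(F,T)$. Therefore $\mathbb E[ST]=-\mathbb E[FT]$, and Cauchy–Schwarz gives $|\mathbb E[\chi_M(F)T]+\mathbb E[ST]|\le\varepsilon/2$.

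Both integrals in the statement converge to these limiting expectations by uniform integrability. For the second, use $\int S^2T^2\,d(\mu\wedge\mu')\le3$. This is a contradiction. ∎

The last lemma is the usual invariant-cone argument from dynamical systems.

**Lemma A7.** Let $A$ be a compact operator on a real Banach space with a nonzero, possibly complex, eigenvalue. There are $\ell_0\ne0$ and $\varepsilon_0,r>0$ such that every sequence starting at $\ell_0$ with $\|\ell_{j+1}-A\ell_j\|\le\varepsilon_0\|\ell_j\|$ satisfies $\|\ell_{j+1}\|\ge r\|\ell_j\|$ for all $j$.

*Proof.* Split the space as $V_1\oplus V_2$, where $V_1$ is the spectral subspace of the eigenvalues of largest modulus and $V_2$ is its invariant complement. Choose $s_2<s_1$ strictly between the spectral radius on $V_2$ and that modulus. Define equivalent norms on $V_1$ and $V_2$ by

$$N_1(x)=\sup_{n\ge0}s_1^n\|A^{-n}x\|,\qquad N_2(x)=\sup_{n\ge0}s_2^{-n}\|A^nx\|.$$

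Then $N_1(Ax)\ge s_1N_1(x)$ and $N_2(Ax)\le s_2N_2(x)$. Let $N$ be the maximum of the two component norms.

For small $\varepsilon_0$, each error has $N$-norm at most $(s_1-s_2)N(\ell_j)/2$. The cone $\{N_2\le N_1\}$ is then preserved, and within it $N(\ell_{j+1})\ge(s_1+s_2)N(\ell_j)/2$. Take $\ell_0\in V_1\setminus\{0\}$ and use the equivalence of norms. ∎

### A1.5 Orientation Learning

*Proof of Theorem 3.1(a).* By Lemmas A2 and A3, it remains to show $P\perp Q$ when $W\ne\emptyset$. Suppose otherwise, and apply Lemma A4 to the indices supplied by Lemma A5.

**Step 1: two outcomes with the same mechanism for $Y$.** Define

$$J(\omega)=\iint p(y\mid w_*,x)\,p(x\mid w_*,y)\,dx\,dy.$$

This is one plus the $\chi^2$-divergence between $p(x,y\mid w_*)$ and the product of its marginals.

The difference $J(u^1,\psi)-J(u^2,\psi)$ is analytic in the underlying Gaussian fields, and it is not identically zero. To see this, let $Y$ depend only on $X$, nontrivially, and let all other mechanisms ignore their parents. Then $J>1$ when $X$ is uniform, while $J\to1$ as the density of $X$ concentrates at a point.

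By Lemmas A1 and A4, we can therefore fix $\omega_1,\omega_2\in\Omega_0$ with the same path $(b,c)$ and with $J(\omega_1)\ne J(\omega_2)$. At $w_*$, let $K_*$ be their common operator $K$, and let $K'_1,K'_2$ be their operators $K'$. Put

$$L=K_*(K'_1-K'_2).$$

On $L^2[0,1]$, the operator $L$ is a product of two Hilbert–Schmidt operators and has trace $J(\omega_1)-J(\omega_2)\ne0$. By Lidskii's theorem, which equates the trace with the sum of the eigenvalues (Simon, 2005), it has a nonzero eigenvalue. The eigenfunction is continuous because the kernels are continuous. It is nonconstant because $L1=0$.

So $L$ has a nonzero eigenvalue on $\mathcal E$, and so does its compact adjoint $\ell\mapsto\ell L$ on $\mathcal E^*$. Let $\ell_0,\varepsilon_0,r$ be given by Lemma A7 for this adjoint.

**Step 2: truncated regression maps.** Choose $0<\varepsilon<\min(1,\varepsilon_0/8,r/8)$, and take $M,\delta$ from Lemma A6. Write $P^i,Q^i$ for $P_m,Q_m$ at $\omega_i$, and suppress the subscript $w_m$. By Lemma A4 and the continuity of $K$ and $K'$, we can fix $m$ so that, for $i=1,2$,

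$$\mathrm{TV}(P^i,Q^i)\le\delta,\quad \mathbb E_{P^i}\|K(b,c)-K_*\|\le\varepsilon,\quad \mathbb E_{Q^i}\|K'(a,c)-K'_i\|\le\varepsilon.$$

Define two continuous norms on $\mathcal E^*$:

$$|\ell|_X=\Gamma'_m(\ell,\ell)^{1/2},\qquad |\lambda|_Y=\Gamma_m(\lambda,\lambda)^{1/2}.$$

For $\ell\ne0$, set

$$F_\ell=\frac{\ell\Phi(b,c)-\operatorname{med}_{P^i}\ell\Phi(b,c)}{|\ell|_X},\qquad \Theta\ell=\mathbb E_{P^i}\big[\chi_M'(F_\ell)\,\ell K(b,c)\big],$$

where $\operatorname{med}$ is the smallest median, and set $\Theta0=0$. The map $\Theta$ need not be linear. Crucially, **it does not depend on $i$**, because $c$ and the conditional law of $b$ are the same at the two outcomes.

Define $\Theta'_i$ symmetrically, using $Q^i$, $\Phi'$, $K'$ and $|\cdot|_Y$. Also define

$$\Lambda_i(\ell,\lambda)=-\int\ell(a-\mathbb E_{Q^i}a)\,\lambda(b-\mathbb E_{P^i}b)\,d(P^i\wedge Q^i).$$

By Cauchy–Schwarz, $|\Lambda_i(\ell,\lambda)|\le|\ell|_X|\lambda|_Y$.

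For nonzero $\ell,\lambda$, apply Lemma A6 to $P^i,Q^i$ with

$$S=\frac{\ell(a-\mathbb E_{Q^i}a)}{|\ell|_X},\qquad T=\frac{\lambda(b-\mathbb E_{P^i}b)}{|\lambda|_Y},\qquad F=F_\ell.$$

By (1), $U=S+F$ is a function of $u$, so it is independent of $(F,T)$ under $P^i$. Stein's identity gives

$$\Gamma_m(\Theta\ell,\lambda)=|\ell|_X|\lambda|_Y\,\mathbb E_{P^i}[\chi_M(F_\ell)T].$$

This argument and its mirror image yield, for all $\ell$ and $\lambda$,

$$\begin{aligned}|\Gamma_m(\Theta\ell,\lambda)-\Lambda_i(\ell,\lambda)|&\le\varepsilon|\ell|_X|\lambda|_Y,\\ |\Gamma'_m(\ell,\Theta'_i\lambda)-\Lambda_i(\ell,\lambda)|&\le\varepsilon|\ell|_X|\lambda|_Y.\end{aligned}\tag{2}$$

Lemma A6 also shows that each truncation is active with probability at most $\varepsilon$. Hence

$$\|\Theta\ell\|\le\|\ell\|,\qquad\|\Theta\ell-\ell K_*\|\le2\varepsilon\|\ell\|,\qquad\|\Theta'_i\lambda-\lambda K'_i\|\le2\varepsilon\|\lambda\|.\tag{3}$$

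**Step 3: incompatible growth rates.** Put $\Xi\ell=\Theta'_1\Theta\ell-\Theta'_2\Theta\ell$. From (2), by duality,

$$|\Theta\ell|_Y\le(1+\varepsilon)|\ell|_X,\qquad|\Theta'_1\lambda-\Theta'_2\lambda|_X\le4\varepsilon|\lambda|_Y.$$

Together with (3), these give

$$|\Xi\ell|_X\le8\varepsilon|\ell|_X,\qquad\|\Xi\ell-\ell L\|\le8\varepsilon\|\ell\|.\tag{4}$$

The vectors $\Xi\ell/\|\ell\|$, for $\ell\neq0$, lie in a compact subset of $\mathcal E^*$. Indeed, $\Theta'_i\lambda$ has a density of the form

$$x\mapsto\mathbb E_{Q^i}\Big[\zeta\int\lambda(dy)\,p(x\mid w_m,y)\Big],\qquad0\le\zeta\le1,$$

where $\zeta$ does not depend on $x$. By Fernique's theorem, $\sup_{x,y}p(x\mid w_m,y)$ is $Q^i$-integrable. For $\|\lambda\|\le1$, these densities are thus uniformly bounded and, by dominated convergence, equicontinuous. The Arzelà–Ascoli theorem applies.

On the part of this compact set where $\|\cdot\|\ge r$, the continuous norm $|\cdot|_X$ is at least some $\gamma>0$.

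Now iterate $\ell_{j+1}=\Xi\ell_j$. By (4) and Lemma A7, $\|\ell_{j+1}\|\ge r\|\ell_j\|$ for every $j$. Therefore

$$\gamma\,r^j\|\ell_0\|\le\gamma\|\ell_j\|\le|\ell_{j+1}|_X\le(8\varepsilon)^{j+1}|\ell_0|_X.$$

Since $8\varepsilon<r$, this is impossible for large $j$. Hence $P\perp Q$. ∎

## A2 Proofs and Discussion for Root Trees

A *root move* reverses an edge $X\to Y$ where $X$ is a source and is the only parent of $Y$. It preserves acyclicity, the skeleton, the colliders, and the undirected root trees.

*Proof of Proposition 4.1.* Any re-rooting is a sequence of root moves.

Conversely, let $H\ne G$ have the same skeleton and colliders as $G$. An edge oriented differently in the two graphs belongs to no collider, so in each graph it is the only edge into its head. Choose such an edge $X\to Y$ of $G$ with $X$ earliest in a topological order of $G$.

Since $Y$ is the only $H$-parent of $X$, any $G$-parent of $X$ would be the tail of an earlier reversed edge. So $X$ is a source, and reversing this edge is a root move toward $H$. Repeating this reaches $H$ in at most $d$ moves, all within the root trees. ∎

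*Proof of Theorem 3.1(b).* Let $B$ be Brownian motion on $[0,1]$ started from a standard normal value. Let $g(x,y)$ be an independent centered GP with an isotropic squared-exponential kernel. Use the law of $B(y)$ for sources, and the law of $B(y)+\tau g(x,y)$ for vertices with one parent, where $\tau>0$. Use squared-exponential priors for all other vertices. This simulator satisfies Definition 3.1.

For the two-vertex graph $X\to Y$, with $B'$ an independent copy of $B$,

$$p(x,y)\propto\exp\{B(x)-s(x)+B'(y)+\tau g(x,y)\},$$

where

$$s(x)=\log\frac{\int e^{B'(y)+\tau g(x,y)}dy}{\int e^{B'(y)+\tau g(0,y)}dy}.$$

The function $s$ is independent of $B$, is $C^1$, vanishes at zero, and satisfies $|s'|\le\tau\|\partial_xg\|_\infty$. It is therefore a CM shift of $B$, with squared norm $\int(s')^2$.

Condition on $(B',g)$. The law of $p$ is then seen to be equivalent to the law obtained by deleting $s$, at Kullback–Leibler divergence at most $\tau^2\,\mathbb E\|\partial_xg\|_\infty^2/2$. The latter law is invariant under exchanging $x$ and $y$. So the laws for $X\to Y$ and $Y\to X$ are equivalent, and Pinsker's inequality puts them within total variation distance $\eta$ for small $\tau$.

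A root move in a larger graph changes only this two-vertex factor, and the remaining mechanisms are independent of it. Apply at most $d$ root moves. ∎

*Proof of Corollary 4.2.* There are finitely many graphs, and laws from different collider classes are mutually singular. So the true class is almost surely a measurable function of the joint density, and hence of the infinite sample. By martingale convergence, its posterior probability tends to one. Proposition 4.1 gives the statement about individual edges. The last assertion follows from mutual absolute continuity within each class. ∎

**Discussion.** Whether the root trees are oriented depends on the kernel. Theorem 3.1(b) gives one extreme. At the other, if the one-parent fields have squared-exponential kernels, all distinct DAGs are separated.

To see this, it remains to treat $G\neq H$ in one collider class. Take the edge $X\to Y$ found in the proof of Proposition 4.1, and use (1) with $W=\emptyset$. Every CM function of this kernel extends analytically to $\mathbb R^2$ and vanishes at infinity, so no nonzero one is additive in $x$ and $y$. Under $P$, therefore, $b$ is almost surely a function of $c$. Under $Q$, we have $b=v-\Phi'(a,c)$, where $v$ is independent of $(a,c)$ and has no atoms by Lemma A1. Hence $P\perp Q$.

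## A3 Proof for Theorem 3.2

The tables at a fixed $z$ have a joint density, so they are almost surely faithful (Meek, 1995). We may thus assume that $G\ne H$ are Markov equivalent.

Take $X,Y,W$ from Lemma A3, allowing $W=\emptyset$, and fix a value of $W$. Use the construction of Section A1.3 with $z$ in place of $w$ and sums in place of integrals. Now $u,v,a,b$ are real log-odds and $c$ is the log odds ratio. All statements there except Gaussianity remain valid.

Under $P$, the path $(b,c)$ has finite-dimensional densities. At each $z$, the variable $u_z$ also has a density, because it is a nonconstant analytic function of the tables of the proper ancestors of $Y$.

Suppose $P$ and $Q$ are not singular, and apply Lemma A4. At the limit point $z_*$, put

$$A=p(X=1),\qquad B_x=p(Y=1\mid X=x),$$

$$k=B_1-B_0,\qquad k'=p(X=1\mid Y=1)-p(X=1\mid Y=0),$$

with all probabilities conditional on $z_*$ and the fixed value of $W$. Then $k=\partial_b\Phi$, $k'=\partial_a\Phi'$, and $kk'$ is the squared correlation of $X$ and $Y$.

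Remove a null set from $\Omega_0$ so that three things hold: every $P_m$-law of $b$ is atomless, $0<kk'<1$, and $\phi/\pi$ is irrational, where $\sin^2\phi=kk'$. This is possible because the relevant variables have densities. Define $s>0$ by

$$s^2=\frac{k(1-kk')}{k'}=\frac{B_1(1-B_1)}{1-A}+\frac{B_0(1-B_0)}{A}.\tag{5}$$

Fix $\omega\in\Omega_0$. Draw two independent samples from $P_m$, and let $\Delta$ denote their difference. By (1), the mean value theorem and Lemma A4,

$$\Delta a=\Delta u-(k+o_P(1))\Delta b,\qquad\Delta v=\Delta b+(k'+o_P(1))\Delta a.$$

Consider any weak limit of the law of the direction $[\Delta u/s:\Delta b]$ in the real projective line. It has two symmetries.

First, $u$ and $b$ are independent under $P_m$. Exchanging the two values of $u$ shows that the limit is invariant under reflection in a coordinate axis.

Second, $v$ and $a$ are independent under $Q_m$, and $\mathrm{TV}(P_m,Q_m)\to0$. So the limit is invariant under the linear map that negates $\Delta v$ and fixes $\Delta a$. In our coordinates, the limiting coefficient vectors of $\Delta a$ and $\Delta v$ are $(s,-k)$ and $(k's,1-kk')$. They are orthogonal by (5). This map is therefore an orthogonal reflection, and its axis makes angle $\phi$ with a coordinate axis, since $\tan^2\phi=k^2/s^2$.

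Composing the reflections gives invariance under an irrational rotation. The limit must be uniform, so

$$\Delta u/\Delta b\ \Longrightarrow\ s\,C,\tag{6}$$

where $C$ is standard Cauchy.

By Lemma A4, we can choose four outcomes $(u^i,\psi^j)\in\Omega_0$ outside any prescribed null set of quadruples. Let $s_{ij}$ be their values of $s$. The conditional law of $\Delta u$ depends only on $i$, and that of $\Delta b$ only on $j$. For independent draws from these four laws,

$$\frac{\Delta u^1}{\Delta b^1}\cdot\frac{\Delta u^2}{\Delta b^2}=\frac{\Delta u^1}{\Delta b^2}\cdot\frac{\Delta u^2}{\Delta b^1}.$$

By (6), the two sides converge in law to $s_{11}s_{22}CC'$ and $s_{12}s_{21}CC'$, with $C,C'$ independent standard Cauchy variables. Hence $s_{11}s_{22}=s_{12}s_{21}$.

On the other hand, (5) expresses the matrix $(s_{ij}^2)$ as the product

$$\begin{pmatrix}\frac1{1-A^1}&\frac1{A^1}\\[2pt]\frac1{1-A^2}&\frac1{A^2}\end{pmatrix}\begin{pmatrix}B^1_1(1-B^1_1)&B^2_1(1-B^2_1)\\ B^1_0(1-B^1_0)&B^2_0(1-B^2_0)\end{pmatrix},$$

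where superscripts index the copies. Both factors are almost surely nonsingular, because $(A^1,A^2)$ and the four variables $B^j_x$ have densities. We can thus choose the quadruple so that $s_{11}s_{22}\ne s_{12}s_{21}$, a contradiction. Hence $P\perp Q$. ∎
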